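# The Essential Best Rate of Exact Line Search Gradient Descent Beyond Quadratics: Counterexamples and a Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a convex quadratic whose Hessian has an intermediate eigenvalue, exact line search gradient descent converges no faster than an explicit linear rate from almost every seed vector. T. Yu, who proved this by completing an analysis of H. Akaike, suggested that it should extend to other strongly convex objectives. We show that for $C^2$ objectives it fails completely. For $n\ge3$ and any positive definite $n\times n$ matrix $A$, there is a strongly convex $C^2$ function, with Hessian $A$ at its minimizer and uniformly close to $A$ elsewhere, on which the method *terminates in finitely many steps from almost every seed*.

We then find the smoothness at which the bound returns. Suppose that $A$ has distinct eigenvalues and that the iteration map has a non-zero Jacobian determinant almost everywhere. If the Hessian is Lipschitz, Yu's formula for the essential best rate holds unchanged. For every weaker modulus of continuity, there is an example with arbitrarily fast convergence on an open set that accumulates at the minimizer. With distinct eigenvalues, the Jacobian condition is automatic for real analytic objectives, and near the minimizer for $C^4$ objectives.

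## 1 Introduction

The local rate of convergence (ROC) of an optimization method is usually read off from the quadratic model at the minimizer. For gradient descent (GD) with exact line search this is justified in the worst case: de Klerk, Glineur and Taylor [4] showed that the Kantorovich bound holds for all smooth strongly convex functions.

The *typical* behavior on quadratics is also well understood. Akaike [1] proved that the iterates end up zigzagging in a plane; see also Forsythe [5]. Pronzato, Wynn and Zhigljavsky [7] analyzed the stability of these zigzags. Yu [10] determined the essential infimum of the ROC. He deduced that ill-conditioning, together with an eigenvalue well inside the spectrum, makes almost every seed slow.

On the strength of experiments with Rosenbrock functions, Yu expects these results to extend beyond quadratics, and he poses the extension to smooth strongly convex functions as an open problem [10, Section 5]. This paper examines how far the extension can go.

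### 1.1 Background materials

Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Write $q(x)=\frac12x^TAx$, $\|x\|_A=\sqrt{x^TAx}$, and $|x|$ for the Euclidean norm. Let $\mathcal F(A)$ be the set of strongly convex $f\in C^2(\mathbb R^n)$ with
$$f(0)=0,\qquad \nabla f(0)=0,\qquad \nabla^2f(0)=A.$$
Denote one step of exact line search GD by $G_f$, with $G_f(0)=0$. By strong convexity, for $x\neq0$,
$$y=G_f(x)\iff y-x\in\mathbb R\,\nabla f(x)\ \text{ and }\ \nabla f(y)\cdot\nabla f(x)=0. \tag{1.1}$$

The map $G_f$ is $C^1$ away from $0$. We call it **nonsingular** on an open set $V$ if $\det DG_f\ne0$ almost everywhere in $V$. By the inverse function theorem, the preimage in $V$ of a null set is then null.

The ROC of a seed $x$ is
$$\rho^*(x)=\limsup_{k\to\infty}|G_f^k(x)|^{1/k}.$$
For $f=q$ this agrees with the definition in [10], and the following facts are known.

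- (Kantorovich) $\|G_q(x)\|_A\le\rho_{\max}\|x\|_A$, where $\rho_{\max}=(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$.
- (Akaike [1]; see [10, Section 2]) Suppose $y_0\ne0$ is not an eigenvector. Then the iterates $y_k=G_q^k(y_0)$ never vanish, $\|y_{k+1}\|_A/\|y_k\|_A$ has a positive limit, and the angle between $y_k$ and a fixed $A$-invariant plane tends to $0$.
- (Yu [10, Theorem 1.3]) If $A$ has an eigenvalue strictly between $\lambda_n$ and $\lambda_1$, then the essential infimum of $\rho^*$ is positive. After rearrangement, it equals
$$\rho_A=\frac{\beta_A}{\sqrt{\lambda_1\lambda_n+\beta_A^2}},\qquad \beta_A^2=\frac12\max_l\,(\lambda_1-\lambda_l)(\lambda_l-\lambda_n).\tag{1.2}$$

A **modulus** is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is **non-Lipschitz** if $\omega(r)/r\to\infty$ as $r\to0$. By concavity, the only other possibility is $\omega(r)=O(r)$.

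### 1.2 Main results

**Theorem 1.1.** *Let $n\ge3$, let $A$ be as above, let $\varepsilon>0$, and let $\nu$ be a finite Borel measure on $\mathbb R^n$. There is an $f\in\mathcal F(A)$, of class $C^\infty$ away from $0$ and with $\|\nabla^2f-A\|\le\varepsilon$ everywhere, such that for $\nu$-almost every $x$ we have $G_f^k(x)=0$ for some $k$.*

Take for $\nu$ a Gaussian measure plus the uniform measure on the unit sphere. Then Lebesgue-almost every seed terminates, and the essential best ROC and the average ROC of [10] are both $0$, whatever the spectrum of $A$.

The map $G_f$ in this example is necessarily singular. The next theorem shows that nonsingularity and a Hölder Hessian together still do not restore (1.2).

**Theorem 1.2.** *Let $n\ge3$, let $A$ be as above, let $\omega$ be a non-Lipschitz modulus, and let $(\varepsilon_k)_{k\ge0}$ be any positive sequence. There are an $f\in\mathcal F(A)$, real analytic away from $0$, and an open set $U$ with $0\in\overline U$, such that*
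$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(|x-y|)\qquad\text{for all }x,y,$$
$$0<|G_f^{k+1}(x)|\le\varepsilon_k|G_f^k(x)|\qquad\text{for all }x\in U,\ k\ge0.$$
*If the eigenvalues of $A$ are distinct, $G_f$ can also be taken nonsingular on $\mathbb R^n$.*

At the Lipschitz modulus the bound returns.

**Theorem 1.3.** *Let $n\ge3$ and $\lambda_1>\dots>\lambda_n$. Let $f\in\mathcal F(A)$ satisfy $\|\nabla^2f(x)-A\|=O(|x|)$ as $x\to0$.*

*(i) In some neighborhood of $0$, the set $\{\rho^*=0\}$ has Hausdorff dimension at most $1$.*

*(ii) Suppose $G_f$ is nonsingular on $V=\{f<c\}$, where $0<c\le\infty$. Then $\lim_k|G_f^k(x)|^{1/k}$ exists and lies in $[\rho_A,\rho_{\max}]$ for almost every $x\in V$, and*
$$\operatorname*{ess\,inf}_{x\in V}\rho^*(x)=\rho_A.$$

*(iii) The hypothesis of (ii) holds with $c=\infty$ if $f$ is real analytic, and with some $c>0$ if $f\in C^4$.*

So for distinct eigenvalues and nonsingular $G_f$, a modulus of continuity for the Hessian guarantees Yu's formula *if and only if it is Lipschitz*. In particular, the formula holds for every strongly convex polynomial in $n\ge3$ variables whose Hessian at the minimizer has distinct eigenvalues.

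**Remark 1.4.** Theorem 1.1 needs $n\ge3$. In the plane, (1.1) forces the gradients along an orbit to alternate between two fixed perpendicular directions. Termination requires an iterate with $\nabla f(x)\parallel x$. If $\lambda_1>\lambda_2$, the initial gradient must therefore be within an angle $O(\varepsilon)$ of a coordinate axis.

**Remark 1.5.** Interpolating an objective along one prescribed trajectory is a familiar source of counterexamples. See Bolte and Pauwels [3], and Xu and Hu [9], who also perturb a quadratic. A single trajectory says nothing about an essential infimum, so here we must control open sets of trajectories, and then almost all of them.

The proof of Theorem 1.3 uses Akaike's variance inequality and the stability calculation of [7, 10]. It also uses the standard combination of a center-stable set with nonsingularity, for which see Muşat and Boumal [6]. Its new ingredient is part (i), which deals with superlinear orbits; on a quadratic, the only such orbits start at eigenvectors. For the generic asymptotic directions of *constant* step size GD on non-quadratic objectives, see [2].

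**Organization of the proofs.** Section 2 constructs a *funnel*, a small perturbation of $q$ that sends an open set to the minimizer in $2n-2$ steps. Section 3 steers almost every orbit into a funnel, and Section 4 links infinitely many funnels together. Section 5 proves Theorem 1.3(i) and (ii), and is independent of Sections 2–4. Appendix A proves a gluing lemma, and Appendix B proves the assertions about nonsingularity.

## 2 Patches and Funnels

By (1.1), a step depends on $f$ only through the gradients at its two ends. We may therefore design $f$ separately near well-separated points.

**Definition 2.1.** A **patch** is a pair $(p,\varphi)$, where $p\ne0$ and $\varphi$ is a $C^\infty$ function defined near $p$. Its **defect** is
$$\operatorname{def}(p,\varphi)=\max\Big\{\frac{|\nabla\varphi(p)-Ap|}{|p|},\ \|\nabla^2\varphi(p)-A\|\Big\}.$$

The defect is unchanged by the scaling $(p,\varphi)\mapsto(sp,s^2\varphi(\cdot/s))$. The next lemma says that the higher derivatives of $\varphi$ cost nothing, as long as we do not ask for a Lipschitz bound on the Hessian.

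**Lemma 2.2.** *Let $0<c\le\frac14$. There is a constant $C=C(n,c)$ such that, whenever $\operatorname{def}(p,\varphi)<\delta$, some $h\in C^\infty$ supported in the ball $B(p,c|p|)$ satisfies*
$$\nabla(q+h)=\nabla\varphi\ \text{ near }p,\qquad\|\nabla^2h\|\le C\delta.$$
*If $\delta=\varepsilon\,\omega(|p|)$ for a non-Lipschitz modulus $\omega$, we can also arrange that $\nabla^2h$ has modulus $C\varepsilon\omega$.*

We will add up infinitely many such perturbations. Suppose smooth functions $h_k$ have disjoint compact supports in $\mathbb R^n\setminus\{0\}$ that shrink to $0$. Suppose also that the numbers $\sup\|\nabla^2h_k\|$ are at most $\lambda_n/2$ and tend to $0$. Then $\sum\nabla^2h_k$ converges uniformly, so $q+\sum h_k$ belongs to $\mathcal F(A)$ and is smooth away from $0$.

**Definition 2.3.** A list of patches $(p_k,\varphi_k)$, $0\le k<N$, is a **funnel** if, with $p_N=0$ and $\varphi_N=q$, there are continuous maps $X_0=\mathrm{id},X_1,\dots,X_N\equiv0$ on a neighborhood of $p_0$ such that, for $0\le k<N$, we have $X_k(p_0)=p_k$, $\nabla\varphi_k(p_k)\neq0$, and
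$$X_{k+1}-X_k\in\mathbb R\,\nabla\varphi_k(X_k),\qquad \nabla\varphi_{k+1}(X_{k+1})\perp\nabla\varphi_k(X_k).$$

If $f\in\mathcal F(A)$ has $\nabla f=\nabla\varphi_k$ near $p_k$ for each $k<N$, then (1.1) gives $G_f^k=X_k$ near $p_0$. In particular, $G_f^N$ vanishes near $p_0$.

In the next proposition the diagonal entries of $A$ may be in any order.

**Proposition 2.4.** *Let $n\ge2$, $\varepsilon>0$, and let $\omega$ be a non-Lipschitz modulus. There is a funnel with $N=2n-2$ and $|p_0|<\varepsilon$ such that*
$$|p_{k+1}|<\varepsilon|p_k|,\qquad\operatorname{def}(p_k,\varphi_k)<\varepsilon\,\omega(|p_k|)\qquad(0\le k<N).\tag{2.1}$$
*Moreover, $\nabla\varphi_0(p_0)$ is a positive multiple of $e_1$, and $\nabla\varphi_{N-1}(X_{N-1})$ takes its values in $\operatorname{span}(e_{n-1},e_n)$.*

The idea is to remove one dimension every two steps. A function of the distance to a hypersurface has straight gradient lines, and the line search gives the same result from all points of such a line. The first step therefore collapses an open set onto a hypersurface. The second step moves that hypersurface into a coordinate hyperplane.

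**Proof:** We use induction on $n$. Write $x=(z,y)$ with $z=x_1$, and $A=\lambda_1\oplus A'$. Put $r_0=\varepsilon/2$. The construction has three further parameters, fixed in Step 4: a number $\lambda>0$ that is not an eigenvalue of $A'$, a length $r_1>0$, and a tolerance $\varepsilon'\le\varepsilon$.

If $n=2$, let $p_2=0$ and $\varphi_2=q$. If $n>2$, take a funnel for $A'$ with tolerance $\varepsilon'$. Place it in the hyperplane $z=0$, add $\lambda_1z^2/2$ to each of its functions, and number its patches from $2$ onwards. This does not change the defects, and $\nabla\varphi_2(p_2)\parallel e_2$. In both cases, for small $\varepsilon'$,
$$\varphi_2=\tfrac12\lambda_1z^2+F(y),\qquad\partial_nF(p_2)=0,\qquad\partial_n^2F(p_2)>0.\tag{2.2}$$
Set $p_1=p_2+r_1e_n$ and $p_0=p_1+r_0e_1$.

*Step 1: the patch at $p_0$.* Let $B=r_0^{-1}A'(\lambda I-A')^{-1}$. This matrix is diagonal; call its last entry $b$. For $w=(w_2,\dots,w_n)$ near $0$, define
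$$\mathbf n(w)=\frac{(1,Bw)}{\sqrt{1+|Bw|^2}},\qquad\Lambda(d,w)=p_1+\big(-\tfrac12w^TBw,\ w\big)+d\,\mathbf n(w).$$
The lines $d\mapsto\Lambda(d,w)$ are the normals of a paraboloid. We have
$$D\Lambda(d,0)=1\oplus(I+dB),\qquad I+r_0B=\lambda(\lambda I-A')^{-1}.$$
Hence $(d,w)$ are local coordinates near $p_1=\Lambda(0,0)$, and also near $p_0=\Lambda(r_0,0)$. Since $\partial_d\Lambda=\mathbf n$ and $\partial_w\Lambda\perp\mathbf n$, we have $\nabla d=\mathbf n(w)$.

Near $p_0$ put $\varphi_0=\frac12\lambda d^2$. Then
$$\nabla\varphi_0(p_0)=\lambda r_0e_1,\qquad\nabla^2\varphi_0(p_0)=\lambda\oplus\lambda r_0B(I+r_0B)^{-1}=\lambda\oplus A'.\tag{2.3}$$

*Step 2: the patch at $p_1$.* Near $p_1$ let
$$\Phi=\lambda_nr_1w_n+\tfrac12w^TA'w,$$
regarded as a function of $x$. It does not depend on $d$, so $\nabla\Phi\perp\mathbf n(w)$. Writing $x-p_1=(z,\bar y)$, we have $w=\bar y-zB\bar y$ up to terms of third order. Therefore
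$$\nabla\Phi(p_1)=\lambda_nr_1e_n,\qquad\nabla^2\Phi(p_1)=(0\oplus A')-\lambda_nr_1b\,(e_1e_n^T+e_ne_1^T).$$
By (2.2) and the implicit function theorem, there is a smooth function $\tau$ near $p_1$ with $\tau(p_1)=1/\lambda_n$ and
$$\nabla F\big(y-\tau(x)\nabla_y\Phi(x)\big)\cdot\nabla_y\Phi(x)=0.\tag{2.4}$$
Define
$$m(x)=z-\tau(x)\,\partial_z\Phi(x),\qquad\varphi_1=\Phi+\tfrac12\lambda_1m^2.$$
Since $\partial_z\Phi(p_1)=0$, we get $m(p_1)=0$ and $\nabla m(p_1)=e_1+r_1b\,e_n$. So, when $r_1|b|\le1$,
$$\nabla\varphi_1(p_1)=\lambda_nr_1e_n,\qquad\|\nabla^2\varphi_1(p_1)-A\|\le Cr_1|b|,\tag{2.5}$$
where $C$ depends only on $A$.

*Step 3: the maps $X_k$.* Let $x=\Lambda(d,w)$ be near $p_0$, so that $\nabla\varphi_0(x)\parallel\mathbf n(w)$. As $\nabla m(p_1)\cdot e_1=1$, the line $\Lambda(\cdot,w)$ meets $\{m=0\}$ at a unique point $X_1$ near $p_1$, which depends smoothly on $w$. At this point
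$$\nabla\varphi_1(X_1)=\nabla\Phi(X_1)\perp\nabla\varphi_0(x).$$

Put $X_2=X_1-\tau(X_1)\nabla\Phi(X_1)$. Then $X_2(p_0)=p_2$, and the $z$-coordinate of $X_2$ is $m(X_1)=0$. By (2.2) and (2.4), $\nabla\varphi_2(X_2)\perp\nabla\varphi_1(X_1)$.

If $n=2$, then (2.4) forces $X_2\equiv0$. If $n>2$, we continue with the maps of the lower-dimensional funnel. In either case the last search direction lies in $\operatorname{span}(e_{n-1},e_n)$.

*Step 4: the parameters.* If $r_1|b|\le 1$ and $|p_2|\le r_1/2$, then (2.3) and (2.5) give
$$\operatorname{def}(p_0,\varphi_0)\le|\lambda-\lambda_1|+C\frac{r_1}{r_0},\qquad\operatorname{def}(p_1,\varphi_1)\le C\Big(r_1|b|+\frac{|p_2|}{r_1}\Big).$$
First choose $\lambda$ close to $\lambda_1$, which fixes $b$. Next choose $r_1$ small. Because $\omega$ is non-Lipschitz, $r_1|b|=o(\omega(r_1/2))$. Finally choose $\varepsilon'$, and with it $|p_2|$, small. This gives $|p_0|<\varepsilon$ and (2.1) for $k=0,1$. For $k\ge2$, (2.1) holds by induction. ∎

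## 3 Steering and Proof of Theorem 1.1

Let $n\ge3$. It is convenient to follow the search lines of an orbit. Let $\mathcal L$ be the space of affine lines that miss the origin. For $\ell\in\mathcal L$, let $y(\ell)$ be the minimizer of $q$ on $\ell$, and call $\|\ell\|=\|y(\ell)\|_A$ the *size* of $\ell$. The lines of size $1$ form a compact set.

A **$\delta$-path** is a sequence $\ell_0,\dots,\ell_m\in\mathcal L$ such that, for each $k<m$, the line $\ell_{k+1}$ meets $\ell_k$ perpendicularly at a point $x_k$ and has a direction vector $g_k$ with
$$|g_k-Ax_k|<\delta|x_k|.$$
A line $\ell$ is **$\delta$-terminal** if $y(\ell)/|y(\ell)|$ is within $\delta$ of a unit eigenvector of $A$.

**Lemma 3.1.** *For every $\delta>0$, every $\ell_0\in\mathcal L$ begins a $\delta$-path that ends at a $\delta$-terminal line.*

**Proof:** We may assume that $y_0=y(\ell_0)$ is not an eigenvector.

*Step 1: entering an invariant plane.* Let $y_k=G_q^k(y_0)$, and for $k\geq1$ let $\ell_k$ be the line through $y_{k-1}$ and $y_k$. Let $\Pi$ be the plane in Akaike's theorem. For a large $k$, keep $\ell_0,\dots,\ell_k$ and redefine the next two lines as follows:

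- $x_{k+1}$ is the orthogonal projection of $y_{k+1}$ onto $\Pi$;
- $x_k$ is the foot of the perpendicular from $x_{k+1}$ to $\ell_k$, and $\ell_{k+1}$ joins $x_k$ to $x_{k+1}$;
- $\ell_{k+2}$ is the line in $\Pi$ through $x_{k+1}$ perpendicular to $\ell_{k+1}$.

The lengths $|y_k|$, $|y_{k+1}|$, $|y_{k+2}|$ and $|y_k-y_{k+1}|$ are comparable, uniformly in $k$. The two vertices have moved by $o(|y_k|)$. The vectors $Ay_k$ and $Ay_{k+1}$ are perpendicular and make an angle $o(1)$ with $\Pi$. So the two new lines make angles $o(1)$ with the lines they replace. For large $k$ we obtain a $\delta$-path whose last line lies in $\Pi$.

*Step 2: turning within the plane.* Consider any $\ell\in\mathcal L$ contained in $\Pi$, with unit direction $w$. By scaling, we may suppose that $u=Ay(\ell)$ is a unit vector. Then $(u,w)$ is an orthonormal basis of $\Pi$, and
$$Au=(u^TAu)\,u+\gamma w,\qquad\gamma=w^TAu.$$
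There is a $\gamma_0=\gamma_0(\delta,A)>0$ such that $\ell$ is $\delta$-terminal if $|\gamma|<\gamma_0$. Suppose then that $|\gamma|\ge\gamma_0$.

The first two steps of $G_q$ from $y(\ell)$ are $-su$ and $\sigma w$, where
$$s=\frac1{u^TAu},\qquad\sigma=\frac{s\gamma}{w^TAw}.$$
Take a unit vector $e\perp\Pi$ and a small $\eta>0$, and make the detour
$$x_0=y(\ell),\qquad x_1=x_0-s(u+\eta e),\qquad x_2=x_1+\sigma w+s\eta e-s\eta^2u.$$
Then $x_2\in\Pi$, and each of the following four vectors is perpendicular to the next:
$$w,\qquad x_1-x_0,\qquad x_2-x_1,\qquad u+\frac{s\eta^2}{\sigma}\,w.$$
Let $u'$ be the last vector, normalized. Append four lines to $\ell$: the line $x_0x_1$, the line $x_1x_2$, the line $x_2+\mathbb Ru'$, and the line $\ell'$ through $x_3=y(x_2+\mathbb Ru')$ with direction $Ax_3$.

For $\eta=0$ these are the search lines of $G_q$. The frames $(u,w)$ with $|\gamma|\ge\gamma_0$ form a compact set, so one small $\eta>0$ gives a $\delta$-path for all of them. The line $\ell'$ lies in $\Pi$ and has unit normal $u'$. After decreasing $\eta$ if necessary,
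$$u'^TAu'=u^TAu+2\eta^2\,w^TAw+O(\eta^4/\gamma_0^2)\ \ge\ u^TAu+\lambda_n\eta^2.$$
Thus each detour raises the Rayleigh quotient of the normal by a fixed amount. That quotient is at most $\lambda_1$, so finitely many detours lead to a line with $|\gamma|<\gamma_0$. ∎

Put $\kappa=(1+\rho_{\max})/2<1$.

**Lemma 3.2.** *Let $0<\varepsilon<\lambda_n/2$ and $\ell\in\mathcal L$. There are an open neighborhood $W$ of $\ell$, a compact set $D$, and a smooth $h$ supported in $D$ with $\|\nabla^2h\|\le\varepsilon$, such that for every $\ell'\in W$:*

*(a) $D\subset\{0<\|x\|_A<\|\ell'\|/\kappa\}$;*

*(b) the $G_{q+h}$-orbit of the minimizer of $q+h$ on $\ell'$ reaches $0$, and its non-zero points lie in $D$.*

**Proof:** Implied constants depend only on $A$. For a small $\delta$, take a path $\ell=\ell_0,\dots,\ell_m$ from Lemma 3.1. At each vertex $x_k$ use the patch $q(x)+(g_k-Ax_k)\cdot x$, whose defect is below $\delta$.

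Next we attach a funnel to $\ell_m$. Choose an orthonormal eigenbasis whose first vector $e_1$ is within $\delta$ of $y(\ell_m)/|y(\ell_m)|$. A unit direction $u$ of $\ell_m$ is perpendicular to $Ay(\ell_m)$, so there is a unit vector $w\perp e_1$ with $w=u+O(\delta)$. Apply Proposition 2.4 with tolerance $\delta$ and $\omega(r)=\sqrt r$. The resulting funnel has defects below $\delta$, and $p_0/|p_0|=e_1+O(\delta)$.

Let $v$ and $v'$ be the points nearest to the origin on $p_0+\mathbb Rw$ and on $\ell_m$, respectively. Both have direction $e_1+O(\delta)$. Hence some orthogonal matrix $Q=I+O(\delta)$ maps the orthonormal pair $(w,v/|v|)$ to $(u,v'/|v'|)$. With $s=|v'|/|v|$, replace each patch of the funnel by
$$\big(sQp_k,\ s^2\varphi_k(Q^T\cdot/s)\big).$$
This is again a funnel, with defects $O(\delta)$. Its first point, which we call $x_m$, lies on $\ell_m$, and its gradient there is perpendicular to $\ell_m$.

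For $0\le k\le m$, the prescribed gradient at $x_k$ is perpendicular to $\ell_k$ and equals $Ax_k+O(\delta|x_k|)$. So $x_k=y(\ell_k)+O(\delta|x_k|)$. By the Kantorovich bound,
$$\|x_{k+1}\|_A\le(\rho_{\max}+O(\delta))\|x_k\|_A\qquad(k<m).$$
For small $\delta$, the $A$-norm of each patch point, in the path or in the funnel, is therefore at most $\kappa$ times that of the previous one.

It follows that, for some $c=c(A)>0$, the closed balls $\overline B(p,c|p|)$ around the patch points are disjoint and lie in $\{0<\|x\|_A<\|\ell\|/\kappa\}$. Let $D$ be their union, and let $h$ be the sum of the functions from Lemma 2.2. For small $\delta$ we have $\|\nabla^2h\|\le\varepsilon$.

The minimizer of $q+h$ on $\ell$ is $x_0$, and by (1.1) its orbit begins with $x_0,\dots,x_m$. By continuity, the orbit coming from a nearby line $\ell'$ passes close to these points, and so it enters the funnel. ∎

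We call $(W,D,h)$ a **trap**. For $s>0$, the triple $(sW,sD,s^2h(\cdot/s))$ is a trap with the same $\varepsilon$.

Write $B_R=\{\|x\|_A\le R\}$. Let $\mathcal T(f,R)$ be the Borel set of seeds whose first orbit point in $B_R$ is the origin. By (1.1),
$$\mathcal T(f,R)\subset\mathcal T(\tilde f,R')\quad\text{if }R'\le R\text{ and }\tilde f\in\mathcal F(A)\text{ agrees with }f\text{ outside }B_R.\tag{3.1}$$

The next lemma says that traps can catch a fixed fraction of the remaining mass, however that mass is distributed.

**Lemma 3.3.** *For $0<\varepsilon<\lambda_n/2$ there is a $\theta=\theta(\varepsilon,A)>0$ with the following property. Let $\nu$ be a finite Borel measure, and let $f\in\mathcal F(A)$ equal $q$ on $B_R$. Then there are $R'\in(0,R/2]$ and a smooth $h$ supported in $\{R'<\|x\|_A<R\}$, with $\|\nabla^2h\|\le\varepsilon$, such that*
$$\nu\big(\mathbb R^n\setminus\mathcal T(f+h,R')\big)\le(1-\theta)\,\nu\big(\mathbb R^n\setminus\mathcal T(f,R)\big).$$

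**Proof:** By compactness there are traps $(W_i,D_i,h_i)$, $1\le i\le M$, and a number $\alpha\in(0,1)$ such that the $W_i$ cover all lines with size in $[\alpha,1]$. Choose an integer $J$ so large that, for each $i$, the sets $\alpha^{jJ}D_i$ $(j\in\mathbb Z)$ are disjoint and $\alpha^JD_i\subset B_1$. These choices depend only on $\varepsilon$ and $A$.

Let $\nu_0=\nu(\mathbb R^n\setminus\mathcal T(f,R))$, which we may assume is positive. Choose $R_1\le\kappa R$ with $\nu(B_{R_1}\setminus\{0\})\le\nu_0/2$. Then
$$Y=\mathbb R^n\setminus\big(\mathcal T(f,R)\cup B_{R_1}\big)$$
has measure at least $\nu_0/2$. Put $Y_0=Y\cap\mathcal T(f,R_1)$.

The orbit of any $x\in Y\setminus Y_0$ first enters $B_{R_1}$ at a non-zero point, along a search line $\ell(x)\in\mathcal L$ of size at most $R_1$. With $s_j=\alpha^jR_1$, we thus have $\ell(x)\in s_jW_i$ for some $i$ and some $j\ge0$.

Divide the indices $j$ into $2J$ classes: the singletons $\{0\},\dots,\{J-1\}$, and the residue classes modulo $J$ of the integers $j\ge J$. Then $Y$ is covered by $2JM+1$ Borel sets, namely $Y_0$ and one set for each choice of $i$ and of a class. One of these sets has measure at least $2\theta\nu_0$, where
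$$\theta=\frac1{4(2JM+1)}.$$
If it is $Y_0$, take $h=0$ and $R'$ small.

Otherwise, keep finitely many indices $j$ of the class, enough that the corresponding set $Y'$ of seeds has measure at least $\theta\nu_0$. Summing over these indices, put
$$h=\sum_js_j^2\,h_i(\cdot/s_j).$$
The sets $s_jD_i$ are disjoint, so $\|\nabla^2h\|\le\varepsilon$. We claim that they lie in the interior of $B_R$, and that for $x\in Y'$ they contain no iterate preceding the entry into $B_{R_1}$.

For a residue class this is clear, because $s_jD_i\subset B_{R_1}$. For a singleton, Lemma 3.2(a) shows that each $x'\in s_jD_i$ satisfies
$$\|x'\|_A<\|\ell(x)\|/\kappa\le R.$$
Since $G_f=G_q$ on $B_R$, all later iterates of such an $x'$ have $A$-norm less than $\|\ell(x)\|$. The entry point has $A$-norm exactly $\|\ell(x)\|$, so it cannot come after $x'$. This proves the claim.

Under $G_{f+h}$, the orbit of $x\in Y'$ therefore still arrives along $\ell(x)$. By Lemma 3.2(b), it then stays in $s_jD_i$ until it reaches $0$. So $Y'\subset\mathcal T(f+h,R')$ for small $R'$, and (3.1) completes the proof. ∎

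**Proof of Theorem 1.1.** We may assume $\varepsilon<\lambda_n/2$. Choose $\varepsilon_k\le\varepsilon$ with $\varepsilon_k\to0$ and $\sum_k\theta(\varepsilon_k,A)=\infty$. This is done by repeating each value $\varepsilon/j$ sufficiently often.

Start with $f_0=q$ and $R_0=1$. Apply Lemma 3.3 to $(f_k,R_k)$ with tolerance $\varepsilon_k$ to obtain $f_{k+1}=f_k+h_k$ and $R_{k+1}$. The supports of the $h_k$ are disjoint and shrink to $0$. So $f=q+\sum h_k$ lies in $\mathcal F(A)$, is smooth away from $0$, and satisfies $\|\nabla^2f-A\|\le\varepsilon$.

By (3.1), every seed in $\mathcal T(f_k,R_k)$ terminates under $G_f$. The seeds that do not terminate thus have measure at most
$$\nu(\mathbb R^n)\prod_k\big(1-\theta(\varepsilon_k,A)\big)=0.\qquad∎$$

## 4 Proof of Theorem 1.2

We use Whitney's approximation theorem [8, Lemma 6]: *if $\Omega\subset\mathbb R^n$ is open, $f_0\in C^3(\Omega)$, and $\eta:\Omega\to(0,\infty)$ is continuous, then some real analytic $f$ on $\Omega$ satisfies $|\partial^\alpha(f-f_0)|<\eta$ for all $|\alpha|\le3$.*

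We may assume that $(\varepsilon_k)$ is non-increasing. Let $N=2n-2$, and fix a small $\varepsilon\in(0,\frac14)$.

*Step 1: a chain of funnels.* For $j=1,2,\dots$ in turn, take a funnel $(p^{(j)}_k,\varphi^{(j)}_k)$ from Proposition 2.4 with tolerance at most $\min(\varepsilon,\varepsilon_{jN})$. The inequalities (2.1) are strict. They therefore survive if the whole funnel, including its end point, is translated by a vector of length at most some $\sigma_j\in(0,\varepsilon)$. By decreasing the tolerances as we go, we ensure that
$$\sum_{i>j}|p_0^{(i)}|\le\sigma_j\qquad\text{for all }j.$$

Put $\xi_j=\sum_{i\ge j}p_0^{(i)}$, and translate funnel $j$ by $\xi_{j+1}$. It now starts at $\xi_j$ and ends at $\xi_{j+1}$.

Apply Lemma 2.2 with $c=\frac14$ to all the patches. By (2.1) the supports are disjoint, so adding the perturbations to $q$ gives some $f_0\in\mathcal F(A)$ with $\|\nabla^2f_0-A\|\le C\varepsilon\omega(1)$. At most two perturbations contribute to any difference $\nabla^2f_0(x)-\nabla^2f_0(y)$. Hence $\nabla^2f_0$ has modulus $2C\varepsilon\omega$.

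The last search lines of funnel $j$ pass through $\xi_{j+1}$ and have directions in $\operatorname{span}(e_{n-1},e_n)$. The gradient $\nabla f_0(\xi_{j+1})$ is parallel to $e_1$, which is perpendicular to this plane because $n\ge3$. So these line searches stop at $\xi_{j+1}$. Consequently there are closed balls $K_j$ centered at $\xi_j$ such that, for $f=f_0$,
$$G_f^N(K_j)\subset\operatorname{int}K_{j+1},\qquad0<|G_f^{k+1}(x)|<\varepsilon_{jN}|G_f^k(x)|\quad(x\in K_j,\ 0\le k<N).\tag{4.1}$$

*Step 2: analytic approximation.* Let $D_j\subset\mathbb R^n\setminus\{0\}$ be a compact annulus whose interior contains $G_{f_0}^k(K_j)$ for $0\le k\le N$. We can choose these annuli so that they shrink to $0$.

A step size is located by the sign change of $t\mapsto\nabla f(x-t\nabla f(x))\cdot\nabla f(x)$. So the $j$th instance of (4.1) remains true for every strongly convex $f$ whose gradient is close enough to $\nabla f_0$ on $D_j$.

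The $D_j$ are locally finite in $\Omega=\mathbb R^n\setminus\{0\}$. A single positive continuous function $\eta(x)\le\varepsilon\min(1,|x|^3)$ on $\Omega$ therefore meets all these requirements. Let $f$ be given by Whitney's theorem, and set $f(0)=0$.

Then $f-f_0$ is $C^2$ on $\mathbb R^n$ and vanishes to second order at $0$. Its Hessian is $O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$. Since $\min(1,s)\le\omega(s)/\omega(1)$, for small $\varepsilon$ we have $f\in\mathcal F(A)$, and $\nabla^2f$ has modulus $\omega$.

Take $U=\bigcup_j\operatorname{int}K_j$. For a seed in $U$, step $k$ occurs in a funnel whose index $j$ satisfies $jN>k$. So (4.1) gives the required rate. Nonsingularity is proved in Appendix B. ∎

## 5 Proof of Theorem 1.3(i) and (ii)

We use polar coordinates for the gradient: $\nabla f(x)=ru$ with $r>0$ and $u\in\mathbb S^{n-1}$. They are $C^1$ coordinates on $\mathbb R^n\setminus\{0\}$, and $x$ is a Lipschitz function of $(r,u)$ for bounded $r$. Define
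$$\mu(u)=u^TAu,\qquad\Psi(u)=(A-\mu(u)I)u,\qquad\beta(u)=|\Psi(u)|.$$
In Akaike's probabilistic language, $\mu$ is the mean and $\beta^2$ is the variance. Constants may now depend on $f$.

**Claim I.** *For small $r$, the gradient at $G_f(x)$ equals $-rv/\mu(u)$, where*
$$v=\Psi(u)+E(r,u),\qquad|E|+\|\partial_uE\|\le Cr,\qquad|\partial_rE|\le C.\tag{5.1}$$

**Proof:** Let $t$ be the step size. Let $g,H$ be the gradient and Hessian at $x$, and $g',H'$ those at $G_f(x)$. Differentiating $g'\cdot g=0$ gives
$$DG_f=I-tH-g\,\nabla t^T,\qquad\nabla t=\frac{Hg'+(I-tH)H'g}{g^TH'g}.\tag{5.2}$$
Let $\Gamma_f$ be the map $g\mapsto g'$. Then $D\Gamma_f=H'\,DG_f\,H^{-1}$, and $\Gamma_q(ru)=-r\Psi(u)/\mu(u)$.

The rescaled function $f_r=r^{-2}f(r\,\cdot)$ satisfies $\Gamma_f(rg)=r\Gamma_{f_r}(g)$. On bounded sets, its gradient and Hessian are within $O(r)$ of those of $q$. So, at a unit gradient $g$, the quantities $t,g',H,H'$ for $f_r$ differ by $O(r)$ from those for $q$. By (5.2),
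$$|(\Gamma_f-\Gamma_q)(ru)|\le Cr^2,\qquad\|D(\Gamma_f-\Gamma_q)(ru)\|\le Cr.$$
Thus $E=-\mu(u)\,r^{-1}(\Gamma_f-\Gamma_q)(ru)$ satisfies (5.1). ∎

The iteration terminates if $v=0$. Otherwise it is given by
$$\Theta(r,u)=(r',u')=\Big(\frac{r|v|}{\mu(u)},\ -\frac v{|v|}\Big),\qquad u'\perp u.$$
We extend $E$ by $E(0,u)=0$.

Fix a small sublevel set $V_0$ of $f$, and write $x_k,r_k,u_k,\beta_k$ for the quantities along an orbit in $V_0$. There $f$ is comparable to $r^2$, and each step reduces $f$ by at least a fixed factor. Hence
$$\sum_{j\ge k}r_j\le Cr_k.\tag{5.3}$$

**Claim II.** *Every orbit in $V_0$ satisfies one of the following.*

*(a) $\beta_k\le Cr_k$ whenever $x_k\ne0$.*

*(b) The orbit never terminates, and $u_{2k}$ converges to a vector $u$ with exactly two non-zero coordinates $i,j$. With $\beta=\beta(u)>0$,*
$$\lim_k|x_k|^{1/k}=\frac{\beta}{\sqrt{\lambda_i\lambda_j+\beta^2}}.\tag{5.4}$$

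**Proof:** Suppose $x_{k+1}\neq0$. Since $u_k\perp u_{k+1}$ and $A$ is symmetric,
$$\beta_{k+1}\ge-u_k\cdot\Psi(u_{k+1})=-\Psi(u_k)\cdot u_{k+1}\ge\beta_k-2|E(r_k,u_k)|.\tag{5.5}$$
If instead $x_{k+1}=0\ne x_k$, then $v=0$, so $\beta_k\le Cr_k$. If the orbit terminates, or if $\liminf\beta_k=0$, then summing (5.5) and using (5.3) gives (a).

In the remaining case, (5.5) and (5.3) show that $\beta_k\to\beta>0$. Both inequalities in (5.5) then become equalities in the limit, so $\Psi(u_{k+1})=-\beta u_k+o(1)$. Hence $u_{k+2}-u_k\to0$, and each cluster point $(u,u')$ of $(u_{2k},u_{2k+1})$ satisfies
$$Au=\mu u-\beta u',\qquad Au'=\mu'u'-\beta u,$$
where $\mu=\mu(u)$ and $\mu'=\mu(u')$.

So $u$ and $u'$ span an invariant plane. As the eigenvalues are distinct, this is a coordinate plane $\operatorname{span}(e_i,e_j)$. Taking the trace and determinant of $A$ on it gives
$$\mu+\mu'=\lambda_i+\lambda_j,\qquad\mu\mu'=\lambda_i\lambda_j+\beta^2.\tag{5.6}$$
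Only finitely many unit vectors in the coordinate planes have the given value of $\beta$. Since $u_{k+2}-u_k\to0$, the sequence $u_{2k}$ converges. Finally, $r_{k+2}/r_k\to\beta^2/(\mu\mu')$, which gives (5.4). ∎

**Claim III.** *After shrinking $V_0$, the seeds of type (a) form a set of Hausdorff dimension at most $1$.*

**Proof:** Shrink $V_0$ so that $r\le\varepsilon$ on it. The constants below do not depend on $\varepsilon$.

Along an orbit of type (a) we have $|v|\le Cr_k$, so $r_{k+1}\le Cr_k^2$. For small $\varepsilon$ this gives $r_k\le C2^{-2^k}$. Also, $u_k$ is within $Cr_k$ of one of the $2n$ vectors $\pm e_i$, which we call the $k$th *symbol* of the orbit. Consecutive symbols are perpendicular.

Take two such orbits, and write $\Delta r_k=|r_k-\tilde r_k|$ and $\Delta u_k=|u_k-\tilde u_k|$. We show that there is a constant $K\ge1$ such that, if their symbols agree at times $k$ and $k+1$, then
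$$\Delta r_{k+1}\le K\varepsilon(\Delta r_k+\Delta u_k),\qquad\Delta u_k\le K(\Delta r_k+\Delta u_{k+1}).\tag{5.7}$$
The first inequality holds because $r'$ is the product of $r$ and $|v|/\mu$, and both factors are Lipschitz and $O(\varepsilon)$.

For the second, drop the index $k$, let the two symbols be $\pm e_i$ and $\pm e_j$, and put $d=u-\tilde u$. Since $d\cdot(u+\tilde u)=0$, we have
$$d_i=O(\varepsilon|d|),\qquad\mu(u)-\mu(\tilde u)=(u+\tilde u)^T(A-\lambda_iI)d=O(\varepsilon|d|).$$
Together with (5.1), this gives
$$v-\tilde v=(A-\lambda_iI)d+O(\varepsilon|d|+\Delta r).\tag{5.8}$$
On the other hand,
$$v-\tilde v=-(|v|-|\tilde v|)\,u'-|\tilde v|\,(u'-\tilde u'),$$
and $u'_l=O(\varepsilon)$ for $l\ne j$. Comparing $l$th coordinates, we find
$$d_l=O(\varepsilon|d|+\Delta r+\Delta u')\qquad(l\ne i,j).$$
The remaining coordinate is controlled by orthogonality. From $d\cdot u'=\tilde u\cdot(\tilde u'-u')$ we get $d_j=O(\varepsilon|d|+\Delta u')$. Summing over the coordinates and absorbing the terms $O(\varepsilon|d|)$ proves (5.7).

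Now take $8K^3\varepsilon<1$. By (5.7),
$$\Delta u_k>2K\Delta r_k\quad\Longrightarrow\quad\Delta u_{k+1}\ge\frac{\Delta u_k}{2K}\ \text{ and }\ \Delta u_{k+1}>2K\Delta r_{k+1}.\tag{5.9}$$
If the symbols agree at times $0,\dots,m$, then $\Delta u_m\le C2^{-2^m}$, and therefore
$$\Delta u_0\le\max\{2K\Delta r_0,\ C\eta_m\},\qquad\eta_m=(2K)^m2^{-2^m}.$$
Divide the range of $r_0$ into intervals of length $\eta_m$. The non-terminating seeds of type (a) are then covered by $O((2n)^{m+1}/\eta_m)$ sets of diameter $O(\eta_m)$. For every $s>1$ we have $(2n)^{m+1}\eta_m^{s-1}\to0$, so these seeds have dimension at most $1$.

Finally, suppose two orbits have the same symbols and both first reach $0$ at time $m+1$. At time $m$ we have $v=\tilde v=0$. Then (5.8) and the bound on $d_i$ give $\Delta u_m\le K\Delta r_m$, if $K$ was chosen large enough. By (5.9), this forces $\Delta u_0\le2K\Delta r_0$. The terminating seeds thus lie on countably many Lipschitz curves. ∎

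Claims II and III prove part (i).

**Claim IV.** *Let $u^*$ be a unit vector with exactly two non-zero coordinates $i,j$. Put*
$$m_l=1+\frac{(\lambda_l-\lambda_i)(\lambda_l-\lambda_j)}{\beta(u^*)^2}\qquad(l\ne i,j).$$
*If some $|m_l|>1$, then $(0,u^*)$ has a neighborhood such that the points whose $\Theta^2$-orbits never leave it form a null set. If all $|m_l|<1$, then $\Theta^2$-orbits that start close enough to $(0,u^*)$ remain in any prescribed neighborhood of it.*

**Proof:** Let $T=-\Psi/\beta$, which is Akaike's map written on the sphere. Near $u^*$ use as coordinates the angle $\phi$ in the $(i,j)$-plane and the remaining components $z=(u_l)_{l\ne i,j}$.

The map $T^2$ fixes each point $(\phi,0)$ and commutes with each reflection $z_l\mapsto-z_l$. So its derivative at $u^*$ is diagonal. Its entries are $1$ and the numbers $(\lambda_l-\mu)(\lambda_l-\mu')/\beta^2$, which equal $m_l$ by (5.6). By Claim I, near $(0,u^*)$,
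$$\Theta^2(r,u)=\big(rR(r,u),\ T^2(u)+\tilde E(r,u)\big),\tag{5.10}$$
where $R$ is Lipschitz, $0<R(0,u^*)<1$, and $\tilde E$ obeys the bounds in (5.1).

Suppose some $|m_l|>1$. Let $\xi$ collect the coordinates with $|m_l|>1$, and let $m>1$ be the least of these absolute values. Let $\zeta$ collect the other coordinates on the sphere. Given $\epsilon>0$, (5.10) shows that any two points in a small enough neighborhood, and their images under $\Theta^2$ (marked by primes), satisfy
$$\begin{aligned}\Delta\xi'&\ge m\,\Delta\xi-\epsilon(\Delta\xi+\Delta\zeta)-C\Delta r,\\ \Delta\zeta'&\le\Delta\zeta+\epsilon(\Delta\xi+\Delta\zeta)+C\Delta r,\\ \Delta r'&\le\Delta r+\epsilon(\Delta\xi+\Delta\zeta).\end{aligned}$$
For small $\epsilon$, the condition $\Delta\xi>\max(\Delta\zeta,\Delta r/\sqrt\epsilon)$ is therefore preserved, and it makes $\Delta\xi$ grow geometrically. It cannot hold for two points whose orbits stay in the neighborhood. All such points thus lie on a Lipschitz graph over $(r,\zeta)$, which is a null set.

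If all $|m_l|<1$, then (5.10) gives, near $(0,u^*)$ and for some $\vartheta<1$,
$$r'\le\vartheta r,\qquad|z'|\le\vartheta|z|+Cr,\qquad|\phi'-\phi|\le C(|z|+r).$$
For a large constant $C'$, the quantity $|z|+C'r$ decays geometrically. The total change of $\phi$ is at most a constant times the initial value of this quantity. This proves the second assertion. ∎

**Proof of part (ii).** Countably many of the neighborhoods in Claim IV cover all points $(0,u^*)$ for which some $|m_l|>1$. Let $Z$ be the union of the corresponding null sets and the set in Claim III. Since $G_f$ maps $V$ into itself and is nonsingular there, almost every orbit in $V$ avoids $Z$.

Every orbit eventually enters $V_0$. One that avoids $Z$ is of type (b), with $|m_l|\le1$ for all $l$. An eigenvalue outside the interval between $\lambda_i$ and $\lambda_j$ would give $m_l>1$, so $\{i,j\}=\{1,n\}$. The inequalities $m_l\ge-1$ then say that $\beta\ge\beta_A$. We always have $\beta\le(\lambda_1-\lambda_n)/2$. So the limit (5.4) lies in $[\rho_A,\rho_{\max}]$.

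It remains to see that $\rho_A$ is the essential infimum. Since $\beta_A^2\le(\lambda_1-\lambda_n)^2/8$, there are unit vectors $u^*\in\operatorname{span}(e_1,e_n)$ with $\beta(u^*)$ greater than $\beta_A$ and arbitrarily close to it. For these, all $|m_l|<1$. By Claim IV and (5.4), for each $\epsilon>0$ there is a non-empty open subset of $V$ on which $\rho^*<\rho_A+\epsilon$. ∎

## 6 Conclusion and Open Questions

For $C^2$ objectives in dimension at least three, the Hessian at the minimizer gives no positive lower bound on the typical ROC of exact line search GD. With distinct eigenvalues and a nonsingular iteration map, a Lipschitz Hessian restores the bound of Akaike and Yu, and no weaker modulus does. Our examples concern asymptotic behavior only: Theorem 1.1 gives no useful bound on the number of steps before termination.

Theorem 1.3 also applies to the Rosenbrock functions with $n\ge3$ in [10, Appendix D], for seeds close to the minimizer. Their small sublevel sets shrink to the minimizer, so they can be made strongly convex without changing the iteration there. Their Hessian at the minimizer is tridiagonal with non-zero off-diagonal entries, so its eigenvalues are distinct.

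We leave three questions open.

1. Does Theorem 1.3(ii) hold for real analytic objectives when $A$ has repeated eigenvalues as well as an intermediate one? Claim III depends on the eigenvalues being distinct.
2. Can nonsingularity be dropped, near the minimizer, when the Hessian is merely Lipschitz?
3. Can "almost every seed" in Theorem 1.1 be replaced by "every seed"?

## Appendix A. Proof of Lemma 2.2

Let $r=|p|$. Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near $0$. Write
$$\varphi-q=\text{constant}+P+S,$$
where $P$ consists of the Taylor terms of degrees one and two at $p$, and $S=O(|x-p|^3)$. For a small $\sigma\in(0,cr)$, put $h=h_1+h_2$, where
$$h_1=\chi\Big(\frac{x-p}{cr}\Big)P,\qquad h_2=\chi\Big(\frac{x-p}{\sigma}\Big)S.$$
Then $\nabla(q+h)=\nabla\varphi$ near $p$. By the Leibniz rule,
$$\|\nabla^2h_1\|\le C\delta,\qquad\|\nabla^3h_1\|\le C\delta/r,\qquad\|\nabla^2h_2\|\le K\sigma,\qquad\|\nabla^3h_2\|\le K,$$
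where $K$ depends on $\varphi$ but not on $\sigma$. Taking $K\sigma\le\delta$ proves the first assertion.

Now let $\delta=\varepsilon\omega(r)$, and recall that $\omega$ is increasing and concave. Over a distance $s$, the Hessian of $h_1$ changes by at most
$$2C\varepsilon\,\omega(r)\min(1,s/r)\le2C\varepsilon\,\omega(s).$$
The Hessian of $h_2$ changes by at most
$$2K\min(\sigma,s)\le2K\frac{\sigma}{\omega(\sigma)}\,\omega(s).$$
Since $\omega$ is non-Lipschitz, this is at most $\varepsilon\omega(s)$ for small $\sigma$. ∎

## Appendix B. The Jacobian of $G_f$

Assume $\lambda_1>\dots>\lambda_n$. For $f=q$, put $M=I-tA$, where $t=1/\mu$ and $\mu=\mu(Ax/|Ax|)$. Formula (5.2) becomes
$$DG_q=M-g\nabla t^T,\qquad\nabla t=\frac{2AMg}{g^TAg}.$$
When $M$ is invertible, $\nabla t^TM^{-1}g=2$. By the rank-one determinant formula and continuity,
$$\det DG_q=-\det M=-\prod_l\Big(1-\frac{\lambda_l}\mu\Big).\tag{B.1}$$

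For any $f\in\mathcal F(A)$, let $f_r=r^{-2}f(r\,\cdot)$. By (5.2), $DG_f(rx)=DG_{f_r}(x)\to DG_q(x)$ as $r\to0$. So the continuous function $\det DG_f$ is non-zero on some open set.

**Proof of Theorem 1.3(iii).** If $f$ is real analytic, then so is $\det DG_f$ on the connected set $\mathbb R^n\setminus\{0\}$. Its zero set is therefore null.

If $f\in C^4$, then $f_r\to q$ in $C^4$ on bounded sets. By the implicit function theorem, $J_r=\det DG_{f_r}$ converges to $J_0=\det DG_q$ in $C^2(\mathbb S^{n-1})$. On the sphere $\mu$ is a Morse function, and (B.1) has simple zeros as a function of $\mu$. Hence $J_0$ and its first and second derivatives never vanish together. By compactness, the same is true of $J_r$ for small $r$.

The derivative of a $C^1$ function vanishes at almost every point of its zero set. Applying this twice shows that $\{J_r=0\}$ is null in the sphere. Integrating over $r$ shows that $G_f$ is nonsingular near $0$. ∎

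**Nonsingularity in Theorem 1.2.** The function $f$ of Section 4 satisfies $\|\nabla^2f-A\|=O(\varepsilon)$ everywhere. So, for small $\varepsilon$ and every $r>0$, the restriction of $f_r$ to the unit sphere has exactly $2n$ critical points, all non-degenerate, as $q$ does.

For $x\ne0$, we have $G_f(x)=0$ exactly when $\nabla f(x)\parallel x$. Thus the closed set $G_f^{-1}(0)$ consists of the origin and $2n$ curves of class $C^1$. As $n\ge3$, its complement is connected and has full measure. On that complement $\det DG_f$ is real analytic and not identically zero, so it is non-zero almost everywhere. ∎
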